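# A Short Proof of the Learnability Characterization for Kolmogorov-Easy Circuit Expressions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balcázar and Buhrman proved that polynomial-time learnability of Kolmogorov-easy circuit expressions from membership queries is equivalent to the E-solvability of all NE-predicates. We give a short, self-contained proof. Its learner asks about all the easy words and returns the first easy expression that fits the answers.

## 1 Results

This note simplifies the proof of a theorem of Balcázar and Buhrman [BB95], which identifies the exact assumption under which Kolmogorov-easy circuit expressions can be learned from membership queries.

A circuit expression [WG94] is a regular expression with boolean circuits as atoms, each circuit standing for the set of words it accepts. It is Kolmogorov-easy if it can be printed in polynomial time from a seed of logarithmic length. Balcázar, Buhrman and Hermo [BBH95] obtained the following result, which we quote only as background.

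**Theorem 1** [BBH95] *A polynomial-time algorithm with an NP oracle learns Kolmogorov-easy circuit expressions from membership queries.*

In [BB95] the oracle is replaced by hypothesis Q of Allender and Watanabe [AW90]. It states that, for every nondeterministic machine $M$ running in time $2^{O(|x|)}$, some deterministic algorithm running in time $2^{O(|x|)}$ prints an accepting computation of $M$ on $x$ whenever there is one.

The proof in [BB95], the only earlier one we know, takes the algorithm behind Theorem 1 and its correctness as given, and uses Q to implement a subroutine for it. We do without that algorithm. Our learner is plain enumeration, and Q serves only to show that the enumeration goes far enough.

The link between Q and easy witnesses is due to Allender [All92] (see also [HRW97]), and searching by enumerating seeds goes back to Levin [Lev73]. The idea that simple concepts are determined by simple examples appears in [LV91, PH01], and returning a short consistent hypothesis is Occam's razor [BEHW87]. No theorem of these papers is used below.

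We first spell out the model. Words are binary, logarithms are in base 2, and $n\ge 2$. Fix a universal machine $U$ that simulates any machine on input $z$, with polynomial overhead, when given that machine's code followed by $z$. Let

$$K(t)=\{\,U(p) : |p|\le\log t \text{ and } U \text{ halts on } p \text{ within } t \text{ steps}\,\}.$$

This set grows with $t$. It can be listed in time polynomial in $t$, since there are fewer than $2t$ seeds $p$. If $f$ is computable in time $2^{O(|z|)}$, then the code of $f$ followed by $z$ is a seed for $f(z)$. So for every such $f$ and every constant $a$ there is a constant $d$ such that

$$|z|\le a\log n \quad\Longrightarrow\quad f(z)\in K(n^d). \tag{1}$$

Kolmogorov-easy circuit expressions are *learnable in polynomial time* if for every constant $c$ there is a deterministic polynomial-time algorithm with the following behavior. Given $0^n$ and membership queries to an unknown expression in $K(n^c)$, the *target*, it outputs an expression that agrees with the target on all words of length at most $n$.

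We need two textbook facts.

- Circuit expressions can be evaluated in polynomial time, by dynamic programming over subexpressions and subwords.
- For any polynomial-time predicate $R$, a circuit accepting $\{w\in\{0,1\}^n : R(x,w)\}$ can be built from $x$ and $n$ in time polynomial in $|x|+n$ [Lad75]. Indeed, each cell in the computation table of a deterministic one-tape machine is a fixed function of three cells in the previous row.

**Theorem 2** [BB95] *Hypothesis Q is equivalent to the polynomial-time learnability of Kolmogorov-easy circuit expressions from membership queries.*

**Proof:** Assume Q and fix $c$. For a constant $d$ chosen below, the learner is:

> Ask about every word in $K(n^d)$ of length at most $n$. Output the first expression in $K(n^c)$ that fits all the answers.

This takes polynomial time, and there is an output because the target itself fits. The output is correct provided that

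$$\begin{gathered}\text{any two expressions in } K(n^c) \text{ that differ on a word of length at most } n\\ \text{differ on such a word in } K(n^d).\end{gathered}\tag{2}$$

Consider the nondeterministic machine that, on input $z=\langle n,p,q\rangle$ with $n$ in binary, runs $U$ for $n^c$ steps on each of $p$ and $q$, guesses a word $w$ of length at most $n$, and accepts if the two outputs are expressions that differ on $w$. It runs in time $2^{O(|z|)}$. By Q, such a $w$ can be computed from $z$ in time $2^{O(|z|)}$ whenever one exists. Two expressions in $K(n^c)$ have seeds $p,q$ of length at most $c\log n$, for which $|z|=O(\log n)$. Thus (1) gives a constant $d$ satisfying (2).

Conversely, assume learnability. Let $M$ be a nondeterministic machine that, on input $x$, runs for at most $n=2^{k(|x|+1)}$ steps, with one binary choice per step. Let $W_x\subseteq\{0,1\}^n$ be the set of choice sequences that make $M$ accept $x$. A circuit $C_x$ for $W_x$ can be built from $x$ in time $2^{O(|x|)}$. By (1) there is a constant $c$, independent of $x$, such that $K(n^c)$ contains both $C_x$ and a fixed expression for $\emptyset$. Take the learner for this $c$ and proceed as follows:

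> Run the learner on $0^n$, answering NO to every query. Try each query of length $n$ as a choice sequence for $M$ on $x$.

This is the learner's run on the target $\emptyset$, so the procedure takes time $n^{O(1)}=2^{O(|x|)}$. If no query lies in $W_x$, it is also the learner's run on the target $C_x$. Its output then agrees with both targets on $\{0,1\}^n$, so $W_x=\emptyset$. Hence the procedure finds an accepting computation whenever there is one, and Q holds. $\square$

Two ideas in this proof come from [BB95]: applying Q to a pair of seeds, and comparing with the run in which every answer is NO. What has been removed is the machinery around them.

- In the first half, the algorithm of [BBH95], its correctness proof, and the subroutine supplied to it are all gone. The learner never handles a pair of expressions and never calls the algorithm provided by Q. The price is a possibly larger polynomial number of queries.
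- In the second half, no instance of SAT is built or evaluated, and no assignment is decoded. The queries are themselves the candidate computations, and the same list serves all inputs of a given length. The circuit $C_x$ appears only in the analysis.

Some use of the expressive power of circuits has to remain. For deterministic finite automata, breadth-first search finds a shortest distinguishing word in polynomial time, so the first half of the proof gives a learner unconditionally. A converse that used only efficient evaluation would therefore prove Q outright.

Since [BB95] leaves its conventions implicit, we note that the usual variations do not affect the proof.

- *The target is a set with an expression in $K(m^c)$ for its words of length at most $m$, for every $m\ge2$.* Our learner still works, as it asks nothing longer than $n$. Both $\emptyset$ and $W_x$ are sets of this kind.
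- *The learner receives a separate size bound $s$, and an expression $e$ is easy when $e\in K(|e|^c)$.* Run our learner on $0^{\max(n,s)}$. In the converse take $s=n^c$, noting that $n\le|C_x|\le n^c$. If $s$ must be the exact size, use the targets $C_x\wedge 1$ and $C_x\wedge 0$, encoded with equal lengths.

Finally, the proof shows that Q is equivalent to a statement about easy words alone, and that enumeration succeeds if any learner does. Its queries are nonadaptive, a feature also obtained in [BB95].

**Corollary 3** *Q holds if and only if for every $c$ there is a $d$ such that (2) holds for all $n\ge 2$. In particular, if Kolmogorov-easy circuit expressions are learnable in polynomial time at all, then the enumeration learner learns them.*

**Proof:** The first half of the proof of Theorem 2 derives (2) from Q, and the correctness of the enumeration learner from (2). The second half derives Q from learnability. $\square$
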